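# Data Reduction for Probit Regression When μ Is Unknown

Claude

*Autonomous unpublished manuscript*

**Contents:** 1 Introduction · 2 The Probit Loss and Its Complexity Measure · 3 Coresets Without Knowledge of μ · 4 Concluding Remarks

## 1 Introduction

A coreset for probit regression is a small weighted subset of the data on which the negative log-likelihood is almost unchanged. The known constructions draw it at random. The number of draws is proportional to a quantity μ, which measures how close the data is to being linearly separable.

This quantity was defined for logistic regression in [Munteanu et al., 2018], and [Peters, 2021] gives the quadratic version that the probit loss requires. In dimension $d$, [Munteanu et al., 2022] obtain probit coresets of size $\tilde O(\mu d^2/\epsilon^2)$, where $\tilde O$ hides powers of $\log(\mu d/\epsilon)$. The sampling theorem of [Munteanu and Omlor, 2024] lowers this to $\tilde O(\mu d/\epsilon^2)$, as we spell out in section 3.2.

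These guarantees can only be used if somebody supplies μ. For logistic regression this is harmless, because [Dexter et al., 2024] compute μ by linear programming. For the probit model, [Munteanu et al., 2022] remark in passing that μ is hard to compute, and they recommend filling the available memory instead. This suggests a question that, to our knowledge, has not been studied:

*How small a coreset can an efficient algorithm guarantee when it sees only the data?*

We show that the exponent of $d$ rises from $1$ to exactly $3/2$.

- A polynomial-time algorithm that is not told μ can produce a coreset of size $\tilde O(\mu d^{3/2}/\epsilon^2)$ (theorem 5).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm guarantees size $\mathrm{poly}(\mu,\log n)\cdot d^{3/2-\delta}$ on $n$ observations, for any fixed $\delta>0$ and $\epsilon<\frac12$ (theorem 2).
- The value of μ can be approximated within a factor $6\sqrt d$ in polynomial time (theorem 4). Under the same assumption, a factor $d^{1/2-\delta}$ is impossible (theorem 2).

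Being told a single number therefore saves a factor of about $\sqrt d$ in probit regression, while in logistic regression that number can simply be computed.

## 2 The Probit Loss and Its Complexity Measure

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ be a dataset with $x_i\in\mathbb R^d$ and $y_i\in\{0,1\}$. Its scaled model matrix $Z$ has the rows $z_i=-(2y_i-1)x_i$. Every matrix arises in this way, so we will describe datasets by their matrices.

We write $x_+$ and $x_-$ for the positive and negative parts of a number or vector, so that $x=x_+-x_-$, and $\|\cdot\|$ for the Euclidean norm. With the standard normal distribution function $\Phi$, the probit loss is $g(x)=-\ln(1-\Phi(x))$. For weights $w\in\mathbb R^n_{\ge0}$ we put

$$f_w(\beta)=\sum_{i=1}^n w_i\,g(z_i^T\beta),\qquad F_w(\beta)=\sum_{i=1}^n w_i\,(z_i^T\beta)_+^2 .$$

The subscript is dropped when all weights are one.

**Definition 1** (Coreset)**.** *Let $0<\epsilon<\frac12$. A weight vector $w$ is a $(1+\epsilon)$-coreset of $\mathcal D$ if $|f_w(\beta)-f(\beta)|\le\epsilon f(\beta)$ for all $\beta\in\mathbb R^d$. Its size is the number of nonzero weights.*

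**Definition 2** ([Peters, 2021])**.** *The complexity of $\mathcal D$ is*

$$\mu=\sup_{Z\beta\ne0}\frac{\|(Z\beta)_+\|^2}{\|(Z\beta)_-\|^2}.$$

Replacing $\beta$ by $-\beta$ inverts the ratio. Hence $\mu\ge1$, and $1+\mu$ is the smallest constant for which

$$\|Z\beta\|^2\le(1+\mu)F(\beta)\quad\text{for all }\beta. \tag{1}$$

The following lemma relates $f$ to the simpler function $F$.

**Lemma 1.** *(a) For all $\beta$, we have $F(\beta)\le2f(\beta)$ and $n\le(12+2\mu)f(\beta)$.*

*(b) Every $(1+\epsilon)$-coreset $w$ satisfies $|F_w(\beta)-F(\beta)|\le\epsilon F(\beta)$ for all $\beta$.*

*Proof.* The first inequality follows from $g(x)\ge\frac12x_+^2$, which is lemma 2 of [Peters, 2021]. Every $i$ satisfies $|z_i^T\beta|\ge1$ or $g(z_i^T\beta)\ge g(-1)>\frac1{10}$. Thus $n\le\|Z\beta\|^2+10f(\beta)$, and (1) gives the second inequality. For (b), apply the coreset property at $s\beta$ and use that $g(sx)/s^2\to\frac12x_+^2$ as $s\to\infty$. □

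It remains to specify the algorithms that we study.

**Definition 3** (μ-oblivious construction)**.** *A μ-oblivious construction of size $k(\mu,d,n,\epsilon)$ is a randomized polynomial-time algorithm whose only inputs are $\epsilon$ and a dataset with rational entries. On every dataset with $\mu<\infty$, it returns with probability at least $\frac23$ a $(1+\epsilon)$-coreset of size at most $k(\mu,d,n,\epsilon)$.*

## 3 Coresets Without Knowledge of μ

### 3.1 Lower Bounds for Coreset Size in Polynomial Time

We will turn a Boolean formula into a dataset of roughly $d^{3/2}$ points. If the formula is unsatisfiable, then μ will be small. If it is satisfiable, then every coreset will contain half of the points. The size of the output of a good μ-oblivious construction would thus reveal which case we are in.

The reduction has three parts: a hash function, a system of linear inequalities that describes the hash values of a satisfying assignment, and the dataset itself. The middle part is a problem of norm maximization over a polyhedron, a subject studied in [Brieden, 2002]. The closest hardness results that we know of concern angles between cones [Barbarino et al., 2025] and the $\ell_2/\ell_1$ ratio on a subspace [Bhattiprolu, 2026]. Our proof relies on none of these results.

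#### 3.1.1 Hashing Two Streams into One

Fix integers $\lambda\ge8$ and $L\ge1$. Let $\mathbb F$ be the field with $q=2^\lambda$ elements, and put

$$D=3\lambda,\qquad\theta=\frac q{2D}>1 .$$

A *seed* is a word $u=u_1\dots u_L\in\mathbb F^L$, and a *stream* is a vector $a=(a_0,\dots,a_L)\in\mathbb F^{L+1}$. We write a pair of streams as $X=(X_0,\dots,X_L)$ with $X_j\in\mathbb F^2$. For two streams, or two pairs, $\tau(\cdot,\cdot)$ is the first position at which they differ. It is $L+1$ if they are equal.

For every nonempty word of length at most $L$, choose a vector $c(\cdot)\in\mathbb F^2$ uniformly and independently. The hash of the pair $X$ under the seed $u$ is the stream

$$H_u(X)_j=\sum_{i=0}^{j-1}c(u_{i+1}\dots u_j)^TX_i,\qquad 0\le j\le L .$$

This is a seeded, compressing relative of the tree codes of [Schulman, 1996].

A family $(X^u)$ indexed by the seeds is called *causal* if $X^u_j$ depends only on $u_1,\dots,u_j$. The hashes of a causal family are again causal. The next lemma says that hashing rarely delays the first difference for long.

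**Lemma 2.** *With probability at least $0.99$ over the choice of $c$, all causal families of pairs $(X^u)$ and $(Y^u)$ satisfy*

$$\sum_u\theta^{\tau(H_u(X^u),\,H_u(Y^u))}\le q\sum_u\theta^{\tau(X^u,Y^u)}. \tag{2}$$

*Proof.* Consider a labeling $e$ of all words by vectors in $\mathbb F^2$, in which the empty word has a nonzero label. A nonempty word $u_1\dots u_l$ *passes* if

$$\sum_{i=0}^{l-1}c(u_{i+1}\dots u_l)^Te(u_1\dots u_i)=0 .$$

A word *survives* if all of its nonempty prefixes pass, including the word itself. Let $T_l$ be the set of surviving words of length at most $l$. We first show that, with probability at least $0.99$,

$$|T_l|\le D\,|T_{l-1}|\quad\text{for all labelings and all }1\le l\le L. \tag{3}$$

Let $I=|T_{l-1}|$ and $J=|T_l|-1$. List $T_{l-1}$ in breadth-first order, and record which of the $q$ extensions of each word belong to $T_l$. This bit string has length $qI$, contains $J$ ones and determines both sets. There are thus at most $\binom{qI}Jq^{2I}$ possibilities for the two sets together with the labels on $T_{l-1}$.

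Fix one possibility, and reveal $c$ in order of word length. The test of a word $u$ contains the term $c(u)^Te(\emptyset)$, and its other terms involve $c$ only on shorter words. Hence all $J$ tests are passed with probability $q^{-J}$.

A failure of (3) means that $J\ge DI\ge6I$. In that case $\binom{qI}Jq^{-J}\le(3I/J)^J\le2^{-J}$. The failure probability is therefore at most

$$\sum_{I\ge1}q^{2I}\sum_{J\ge DI}2^{-J}=\sum_{I\ge1}2q^{-I}<0.01 .$$

Now assume (3), which gives $|T_l|\le D^l$, and let $u$ be a uniform seed. Seeds with $X^u=Y^u$ contribute equally to the two sums in (2). For $j\le L$, causality shows that the event $\tau(X^u,Y^u)=j$ is determined by $u_1\dots u_j$. Condition on a prefix for which it occurs.

The two hashes then agree up to position $j$. They also agree at the next $l$ positions exactly when $u_{j+1}\dots u_{j+l}$ survives for the labeling

$$e(u_{j+1}\dots u_{j+i})=X^u_{j+i}-Y^u_{j+i}.$$

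This has probability at most $(D/q)^l$. So the conditional expectation of the left summand in (2) is at most

$$\theta^{j+1}\sum_{l\ge0}(\theta D/q)^l=2\theta^{j+1}\le q\,\theta^j .$$

Averaging over the prefixes proves (2). □

#### 3.1.2 From a Formula to Linear Inequalities

From now on, $\varphi$ is a formula in conjunctive normal form whose clauses are distinct and contain between one and three literals. Its number of variables $N$ is a sufficiently large power of two, which can be arranged by padding. We count a linear equation as two inequalities.

**Lemma 3.** *For every $\eta>0$, there are a constant $C\ge1$ and a randomized polynomial-time algorithm that maps $\varphi$ to a power of two $R\in[N,N^C]$ and a system of at most $R^C$ homogeneous linear inequalities with coefficients in $\{0,\pm1\}$. The unknowns are a capacity $v$ and a vector $\xi$ of at most $R^C$ entries, of which $R^2$ form the output vector $o$. The system contains $0\le\xi_e\le v$ for all $e$, and it has the following properties.*

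*(a) If $\varphi$ is satisfiable, then the output positions can be partitioned into $R$ sets of size $R$, such that the indicator vector of each set is the output of a solution with $v=1$.*

*(b) If $\varphi$ is unsatisfiable, then with probability at least $0.99$, all real $(v,\xi)$ satisfy*

$$\|o\|\le R^\eta|v|+R^C\Delta,$$

*where $\Delta\ge0$ is the largest amount by which $(v,\xi)$ violates an inequality.*

*Proof.* Choose $\lambda\ge8$ so large that

$$2+\lambda+\lambda\log_2(6\lambda)\le2\eta\lambda^2. \tag{4}$$

Write $N=2^k$, put $L=\lambda k$ and $R=q^L=N^{\lambda^2}$, and draw $c$ as in section 3.1.1.

Place the variables of $\varphi$ at the leaves of a complete binary tree of height $k$. An assignment and a seed $u$ determine a stream at every node. A leaf with value $b$ carries $(b,0,\dots,0)$, and an inner node carries the hash $H_u$ of the pair carried by its children. The stream at the root lies in the set $\mathcal O$ of the $R$ streams with $a_0=0$.

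*The basic system.* For each variable $i$ and bit $b$, we introduce the unknowns

$$\pi_{i,b,s}(u,a)\quad(0\le s\le k),\qquad\rho_{i,b,s}(u_1\dots u_j;X_0\dots X_j)\quad(1\le s\le k,\ 0\le j\le L).$$

The first is meant to indicate that variable $i$ has value $b$ and that its ancestor at height $s$ carries the stream $a$ under the seed $u$. The second does the same for a prefix of the pair entering that ancestor. Further unknowns $r(u,a)$ with $a\in\mathcal O$ indicate the stream at the root.

For a pair $X$ entering the ancestor at height $s$, let $X^{(i,s)}$ be the stream that comes from the side of variable $i$. The constraints are the following, for all values of the free indices.

1. Every unknown lies between $0$ and $v$.
2. $\sum_{X_{j+1}}\rho_{i,b,s}(u_1\dots u_{j+1};X_0\dots X_{j+1})=\rho_{i,b,s}(u_1\dots u_j;X_0\dots X_j)$.
3. $\pi_{i,b,s-1}(u,a)=\sum_{X:\,X^{(i,s)}=a}\rho_{i,b,s}(u;X)$ and $\pi_{i,b,s}(u,a)=\sum_{X:\,H_u(X)=a}\rho_{i,b,s}(u;X)$.
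4. $\pi_{i,b,0}(u,a)=0$ unless $a=(b,0,\dots,0)$.
5. For each clause, $r(u,a)\le\sum\pi_{i,b,k}(u,a)$, where the sum runs over the at most three pairs $(i,b)$ that represent its literals.

A satisfying assignment gives a solution with $v=1$ when every unknown takes its intended value in $\{0,1\}$. Causality ensures that the intended values of $\rho$ are well defined. In this solution, $r(u,\cdot)$ is a unit vector for each $u$.

*Bounding $r$.* Suppose that $\varphi$ is unsatisfiable and that the conclusion of lemma 2 holds. Take any real values with largest violation $\Delta$. We claim that

$$\|r\|\le R^\eta|v|+R^{O(1)}\Delta. \tag{5}$$

First replace all negative values of $\pi$, $\rho$ and $r$ by zero. Then restore constraint 2 exactly for $j=0,\dots,L-1$ in turn, by rescaling the summands on its left side. If they all vanish, give the required value to one of them. Each unknown appears on the left of at most one such equation, and it moves by at most the earlier error of that equation plus the movement of its right side.

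Altogether, each unknown moves by at most $R^{O(1)}\Delta$, so it suffices to prove (5) for the new values. These lie between $0$ and $|v|+R^{O(1)}\Delta$, and they satisfy the remaining constraints up to $R^{O(1)}\Delta$. Every quadratic expression below has $R^{O(1)}$ terms, with coefficients of size at most $R^{O(1)}$. Substituting a constraint into it therefore causes an error of at most $R^{O(1)}\Delta(|v|+\Delta)$. We denote any quantity of this order by $\mathcal E$.

Fix a variable $i$ and define

$$\Psi_s=\sum_u\sum_{a,a'}\pi_{i,0,s}(u,a)\,\pi_{i,1,s}(u,a')\,\theta^{\tau(a,a')}.$$

Constraints 1 and 4 give $\Psi_0\le Rv^2+\mathcal E$.

By constraint 2, each $\rho_{i,b,s}$ is a nonnegative multiple of the law of a random causal family. To generate this family, draw $X_0$, and then, for each successive seed prefix, draw the next symbol with probability proportional to its $\rho$-value. This is the usual passage from the sequence form of a game to a strategy [von Stengel, 1996].

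Draw the families for $b=0$ and $b=1$ independently, and take expectations in (2). Since $\tau(X,Y)\le\tau(X^{(i,s)},Y^{(i,s)})$ and $\theta>1$, constraint 3 turns the result into

$$\Psi_s\le q\,\Psi_{s-1}+\mathcal E .$$

As $q^k\le R$, it follows that $\Psi_k\le q^kRv^2+\mathcal E$. We keep only the terms with $a=a'$, whose weight exceeds $\theta^L=R/(2D)^L$, and obtain

$$\sum_{u,a}\pi_{i,0,k}(u,a)\,\pi_{i,1,k}(u,a)\le q^k(2D)^Lv^2+\mathcal E. \tag{6}$$

Next fix $(u,a)$, and assign to each variable $i$ a bit $b$ that maximizes $\pi_{i,b,k}(u,a)$. This assignment violates some clause. In constraint 5 for that clause, each summand is the smaller of the two values belonging to its variable. Consequently,

$$r(u,a)^2\le9\sum_{i=1}^N\pi_{i,0,k}(u,a)\,\pi_{i,1,k}(u,a)+\mathcal E .$$

Summing over $(u,a)$ and applying (6) and (4) gives

$$\|r\|^2\le9Nq^k(2D)^Lv^2+\mathcal E\le R^{2\eta}v^2+\mathcal E,$$

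which implies (5).

*The full system.* Take one copy of the basic system for every $\sigma\in\mathcal O$, with its own capacity $v_\sigma$ and its own vector $r_\sigma$. Add the constraints

$$\sum_\sigma v_\sigma\le v,\qquad o(u,a)=\sum_\sigma r_\sigma(u,a+\sigma)\quad(a\in\mathcal O),$$

and require all unknowns to lie between $0$ and $v$.

For (a), put the solution described above into the copy $\sigma$ and set the other copies to zero. As $\sigma$ varies, the supports of the resulting outputs partition $\mathbb F^L\times\mathcal O$.

For (b), note that $\|o\|\le\sum_\sigma\|r_\sigma\|+R\Delta$ and $\sum_\sigma|v_\sigma|\le|v|+(2R+1)\Delta$. Applying (5) to each copy finishes the proof. □

#### 3.1.3 From Linear Inequalities to a Dataset

The system of lemma 3 has many more unknowns than outputs. We make this overhead negligible by arranging copies of it in a tree.

At the leaves, we attach points that a hyperplane can cut off one at a time, as in the lower bounds of [Munteanu et al., 2018], [Woodruff and Yasuda, 2023] and [Dexter et al., 2024]. Cutting off a point requires an intercept. In our dataset the intercepts are outputs of the system, so that making many of them large at once is cheap only if $\varphi$ is satisfiable.

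**Theorem 1.** *For every $\eta\in(0,1)$, a randomized polynomial-time algorithm maps $\varphi$ to an integer $K\ge N$ and a dataset with integer entries and $\mu<\infty$, such that*

$$K^2\le d\le K^{2+\eta},\qquad K^3\le n\le K^3+K^{2+\eta},$$

*and the following holds.*

*(a) If $\varphi$ is satisfiable, then $\mu\ge K$, and for every $\epsilon<\frac12$, every $(1+\epsilon)$-coreset has size at least $n/2$.*

*(b) If $\varphi$ is unsatisfiable, then $\mu\le K^{3\eta}$ with probability at least $0.99$.*

*Proof.* Apply lemma 3 once, fix an even integer $m\ge(5C+4)/\eta$, and put

$$K=R^m,\qquad h=\log_2K,\qquad\kappa=\sqrt K/4 .$$

Consider the complete $R^2$-ary tree of depth $m$, which has $K^2$ leaves. Every node $\nu$ has a capacity $v_\nu$. Every inner node has a copy of the system, with capacity $v_\nu$ and unknowns $\xi_\nu$, and the outputs of this copy are the capacities of its children.

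The parameter vector $\beta$ consists of $v_{\mathrm{root}}$, all the $\xi_\nu$, and a vector $\gamma_\nu\in\mathbb R^h$ for every leaf. The rows of $Z$, written as linear forms in $\beta$, are of three kinds:

1. the two forms $\pm\kappa v_{\mathrm{root}}$;
2. $\kappa G(v_\nu,\xi_\nu)$, for each inner node $\nu$ and each inequality $G\le0$ of the system;
3. $\zeta^T\gamma_\nu-(h-1)v_\nu$, for each leaf $\nu$ and each $\zeta\in\{-1,1\}^h$.

There are $K^3$ rows of the third kind and fewer than $K^2$ inner nodes, which gives the bounds on $n$ and $d$.

If $F(\beta)=0$, then $v_{\mathrm{root}}=0$. The inequalities $0\le\xi_e\le v$ then force all $\xi_\nu$ to vanish, and the rows of the third kind force $\gamma_\nu=0$. Thus $F$ is positive on the unit sphere, and $\mu<\infty$.

*The satisfiable case.* At each of the $m$ levels, choose one of the $R$ sets from lemma 3(a). These choices partition the leaves into $K$ classes of size $K$. For a class $S$, define $\beta$ as follows. Set $v_{\mathrm{root}}=1$, use the solution for the chosen set at every inner node of capacity one, and set everything else to zero. Then the leaves in $S$ have capacity one, and the other leaves have capacity zero.

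Only one row is positive at this $\beta$, so $F(\beta)=\kappa^2$. The $K^2$ rows belonging to the leaves in $S$ have the value $-(h-1)$. Hence $\mu\ge K^2/\kappa^2\ge K$.

Let $w$ be a $(1+\epsilon)$-coreset, and suppose that $j$ leaves in $S$ have a row of weight zero. At each of these leaves, pick one such row and change $\gamma_\nu$ to its sign vector $\zeta$. The picked row now has the value $1$, while the other rows of that leaf remain negative. So $F$ increases by $j$ and $F_w$ does not change. By lemma 1(b),

$$(1-\epsilon)(\kappa^2+j)\le(1+\epsilon)\kappa^2,$$

and therefore $j\le2\kappa^2=K/8$. This holds in every class, so the coreset has at least $\frac78K^3\ge n/2$ points.

*The unsatisfiable case.* Assume the conclusion of lemma 3(b). Let $\beta$ be arbitrary, put $V=\sqrt{F(\beta)}/\kappa$, and let $\Delta_\nu$ be the largest violation at the inner node $\nu$. The rows of the first two kinds show that

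$$|v_{\mathrm{root}}|\le V,\qquad\sum_\nu\Delta_\nu^2\le V^2 .$$

Let $\Lambda_j$ be the norm of the vector of all capacities at depth $j$. Lemma 3(b) and the triangle inequality give $\Lambda_{j+1}\le R^\eta\Lambda_j+R^CV$. Hence, for all $j\le m$,

$$\Lambda_j\le K^\eta(1+mR^C)V\le K^\eta R^{C+1}V .$$

Each entry of $\xi_\nu$ has absolute value at most $|v_\nu|+\Delta_\nu$. For a leaf $\nu$, let $F^{(\nu)}$ be the contribution of its rows to $F(\beta)$. By symmetry, $\sum_\zeta(\zeta^T\gamma_\nu)_+^2=K\|\gamma_\nu\|^2/2$, and so

$$\|\gamma_\nu\|^2\le4F^{(\nu)}/K+4h^2v_\nu^2 .$$

Since $m$ is constant and $h=O(\log R)$, adding these bounds gives, for large $N$,

$$\|\beta\|^2\le2V^2+2R^C\Big(V^2+\sum_{j<m}\Lambda_j^2\Big)+4h^2\Lambda_m^2\le K^{2\eta}R^{3C+3}V^2 .$$

The rows of the first two kinds form a matrix with entries in $\{0,\pm\kappa\}$ and at most $2R^C$ nonzero entries in each row and column. Its spectral norm is thus at most $2\kappa R^C$. The squares of the rows of the third kind sum to

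$$K\sum_{\text{leaves }\nu}\big(\|\gamma_\nu\|^2+(h-1)^2v_\nu^2\big)\le16\kappa^2h^2\|\beta\|^2 .$$

Altogether,

$$\|Z\beta\|^2\le\kappa^2R^{2C+1}\|\beta\|^2\le K^{2\eta}R^{5C+4}F(\beta)\le K^{3\eta}F(\beta),$$

which proves (b). □

**Theorem 2.** *Fix $\delta>0$, $b\ge1$ and $\epsilon\in(0,\frac12)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,*

*(a) there is no μ-oblivious construction of size $O\big((\mu\log n)^b\,d^{3/2-\delta}\big)$, and*

*(b) no randomized polynomial-time algorithm returns, with probability at least $\frac23$, a number between $\mu$ and $O(d^{1/2-\delta})\,\mu$.*

*Proof.* We may assume $\delta<\frac12$. Run the supposed algorithm on the dataset of theorem 1, with $\eta$ small in terms of $\delta$ and $b$, and suppose that both random steps succeed.

In (a), an unsatisfiable formula leads to a coreset of size at most $K^{3\eta b+(2+\eta)(3/2-\delta)+o(1)}<n/2$. A satisfiable one leads to a coreset of size at least $n/2$.

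In (b), an unsatisfiable formula leads to an estimate of at most $O(K^{3\eta+(2+\eta)(1/2-\delta)})<K$. A satisfiable one leads to an estimate of at least $K$.

In both cases we decide satisfiability with probability at least $0.99\cdot\frac23$, which repetition amplifies. □

### 3.2 The Sampling Framework

We now turn to the matching upper bound. The leverage scores $\ell_i$ of a matrix are the squared row norms of an orthonormal basis of its column space. They sum to the rank, and $x_i^2\le\ell_i\|x\|^2$ holds for every $x$ in that space. We use the case $p=2$ of the following published result.

**Theorem 3** ([Munteanu and Omlor, 2024], theorem 1.5)**.** *Let $A\in\mathbb R^{n\times d}$ have leverage scores $\ell_i$, and suppose that $\|Ax\|^2\le M\|(Ax)_+\|^2$ for all $x$. For $\epsilon,\omega\in(0,0.3)$, there is an oversampling factor $\alpha=\epsilon^{-2}\log^{O(1)}(dM/(\epsilon\omega))\ge1$ with the following property. If row $i$ is kept independently with probability $p_i\ge\min\{1,\alpha((M+1)\ell_i+1/n)\}$ and given the weight $1/p_i$, then with probability at least $1-\omega$, the weighted sample preserves $\|(Ax)_+\|^2$ within a factor $1\pm\epsilon$ for all $x$.*

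Since we have to guess $M$, we need a version that remains true when the guess is too small. We also allow a shift $t\in\mathbb R$, and write

$$F_w(\beta,t)=\sum_iw_i(z_i^T\beta-t)_+^2 .$$

Let $U$ be an orthonormal basis of the column space of $[Z,\mathbf 1]$, with rows $U_i$. Let $\alpha$ be the factor of theorem 3 for the parameters $d+1$, $M+2$, $\epsilon$ and $\omega$. The procedure $\mathrm{Sample}(M,\epsilon,\omega)$ rounds

$$\min\{1,\alpha((M+3)\|U_i\|^2+1/n)\}$$

up to an integer power of four, called $p_i$. It then independently sets $w_i=1/p_i$ with probability $p_i$, and $w_i=0$ otherwise. The expected size of the sample is $O(\alpha Md)$.

**Lemma 4.** *For every dataset and every $M\ge2$, the output of $\mathrm{Sample}(M,\epsilon,\omega)$ satisfies, with probability at least $1-\omega$,*

$$|F_w(\beta,t)-F(\beta,t)|\le\epsilon\Big(F(\beta,t)+\frac{\|Z\beta-t\mathbf 1\|^2}M\Big)\quad\text{for all }\beta,t. \tag{7}$$

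*Proof.* Form $A$ by stacking $U$, $M^{-1/2}I$ and $-M^{-1/2}I$. Then

$$\|Ax\|^2=(1+2/M)\|x\|^2,\qquad\|(Ax)_+\|^2=\|(Ux)_+\|^2+\|x\|^2/M .$$

So theorem 3 applies with $M+2$ in place of $M$. The rows of $U$ have leverage scores at most $\|U_i\|^2$. The added rows have leverage score $1/(M+2)$, so they are all kept with weight one and cause no error. Choosing $x$ with $Ux=Z\beta-t\mathbf 1$ gives (7). □

The shifts allow us to pass from $F$ to the probit loss.

**Lemma 5.** *There is an absolute constant $c_0\ge2$ such that, if (7) holds with $\epsilon<0.3$ and $M\ge(1+\mu)\log_2(1/\epsilon)$, then $|f_w(\beta)-f(\beta)|\le c_0\epsilon f(\beta)$ for all $\beta$.*

*Proof.* By [Sampford, 1953], the function $g''$ increases from $0$ to $1$. It is therefore the distribution function of a random variable $T$. Integrating twice gives $g(x)=\frac12E[(x-T)_+^2]$, and hence

$$f_w(\beta)=\tfrac12E[F_w(\beta,T)] .$$

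We need two tail bounds, which follow from $g'=\Phi'/(1-\Phi)$ and $g''(t)=g'(t)(g'(t)-t)$. For $t\le0$, we have $P(T\le t)\le2\Phi'(t)(1+|t|)$. For $t>0$, the number $1-g''(t)$ is the variance of a standard normal variable conditioned to exceed $t$. The excess over $t$ is stochastically dominated by an exponential variable of rate $t$, so $P(T>t)\le2/t^2$. With $t_0=\epsilon^{-1/2}$, it follows that

$$P(T>t_0)\le2\epsilon,\qquad E[T^2;\,T\le t_0]=O(\log(1/\epsilon)).$$

For $t>t_0$, both $F(\beta,t)$ and $F_w(\beta,t)$ are at most their values at $t=0$. By (1), (7) and lemma 1, these are at most $2F(\beta)\le4f(\beta)$. For $t\le t_0$ we apply (7) directly. Together,

$$|f_w(\beta)-f(\beta)|\le5\epsilon f(\beta)+\frac\epsilon M\Big(\|Z\beta\|^2+O(n\log(1/\epsilon))\Big).$$

By (1) and lemma 1, both $\|Z\beta\|^2$ and $n$ are $O(\mu f(\beta))$, and the claim follows. □

An algorithm that is told μ up to a constant factor thus obtains size $\tilde O(\mu d/\epsilon^2)$. The remaining task is to find a safe value of $M$ from the data.

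### 3.3 Constructing the Coreset

#### 3.3.1 Bounding μ

Computing μ means maximizing a squared Euclidean norm over a convex set. We bound it by the product of a weighted maximum norm and a weighted $\ell_1$ norm. Because the vectors in question have a small positive part, both factors can be controlled by maximizing linear functions.

**Theorem 4.** *A deterministic polynomial-time algorithm computes a value $\hat\mu\in[1,\infty]$ with $\mu\le\hat\mu\le6\sqrt d\,\mu$. It solves at most $n+1$ convex quadratic programs.*

*Proof.* Discard the zero rows of $Z$. Let $\ell_i$ be its leverage scores, and choose positive rationals $s_i$ with $\ell_i\le s_i^2\le4\ell_i$, so that $\|s\|\le2\sqrt d$. Define

$$\mathcal K=\{x=Z\beta:\ \|x_+\|\le1\},\qquad A=\max_i\sup_{x\in\mathcal K}\frac{-x_i}{s_i},\qquad B=\sup_{x\in\mathcal K}(-s^Tx).$$

Then $\mu=\sup_{x\in\mathcal K}\|x_-\|^2$. Every $x\in\mathcal K$ satisfies

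$$\|x_-\|^2\le A\,s^Tx_-=A\,(-s^Tx+s^Tx_+)\le A\,(B+2\sqrt d).$$

In the other direction, suppose that $\mu<\infty$. Every $x\in\mathcal K$ then has $\|x\|^2\le1+\mu\le2\mu$. Hence $A\le\sqrt{2\mu}$ and $B\le\|s\|\sqrt\mu\le2\sqrt{d\mu}$. We conclude that

$$\mu\le A\,(B+2\sqrt d)\le4\sqrt2\,\sqrt d\,\mu .$$

By homogeneity, the supremum of a linear function $a^Tx$ over $\mathcal K$ is the inverse square root of

$$\min\{\|e\|^2:\ e\ge Z\beta,\ a^TZ\beta=1\},$$

where an infeasible program has the value $\infty$. Such programs can be solved exactly in polynomial time [Kozlov et al., 1980]. As $4\sqrt2<6$, we can round the square roots upwards to obtain $\hat\mu$. □

#### 3.3.2 A Simple Doubling Algorithm

Solving $n+1$ programs on the full dataset would defeat the purpose of data reduction. Lemma 4 allows us to solve them on the samples instead.

> **Algorithm 1:** Probit Coreset Without μ
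>
> **Input:** Dataset with scaled model matrix $Z$, accuracy $\epsilon\in(0,\frac12)$
>
> **Output:** Weight vector $w$
>
> **for** $j=1,2,\dots$ **do**
> 1. Set $M=2^j$. If $M\ge n$, return unit weights.
> 2. Draw $w=\mathrm{Sample}(M,\frac14,\frac1{100j^2})$.
> 3. Compute $\hat\mu$ by theorem 4 for the matrix with the sampled rows $\sqrt{w_i}\,z_i$.
> 4. If $1+\hat\mu\le M$, return a fresh $\mathrm{Sample}\big(5M\log_2(c_0/\epsilon),\ \epsilon/c_0,\ \frac1{100}\big)$.

**Theorem 5.** *Algorithm 1 runs in polynomial time. With probability at least $0.9$, it returns a $(1+\epsilon)$-coreset of size*

$$\tilde O\left(\frac{\mu\,d^{3/2}}{\epsilon^2}\right).$$

*Proof.* There are $O(\log n)$ rounds. The weights are powers of four, so the matrices in step 3 are rational, and each round takes polynomial time.

With probability at least $0.98$, all samples drawn in step 2 satisfy (7). Assume this, fix a round, and let $\mu'$ be the complexity of its sampled matrix. Adding (7) for $(\beta,0)$ and $(-\beta,0)$, and using $M\ge2$, gives

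$$\tfrac12\|Z\beta\|^2\le\sum_iw_i(z_i^T\beta)^2\le\tfrac32\|Z\beta\|^2. \tag{8}$$

We first show that the algorithm does not stop too early. If the test in step 4 succeeds, then $1+\mu'\le M$. By (8) and (7),

$$\frac{\|Z\beta\|^2}{2M}\le F_w(\beta)\le\frac54F(\beta)+\frac{\|Z\beta\|^2}{4M}$$

for all $\beta$, and hence $1+\mu\le5M$. By lemmas 4 and 5, the final sample is then a $(1+\epsilon)$-coreset with probability at least $0.99$. The unit weights of step 1 are always a coreset.

Next we show that it does not stop too late. If $M\ge1+\mu$, then (1) and (7) give $F_w\ge F/2$. Together with (8), this yields $1+\mu'\le3(1+\mu)$. By theorem 4, the test therefore succeeds whenever $M\ge18\sqrt d\,(1+\mu)$. So the last round has

$$M<36\sqrt d\,(1+\mu).$$

If the algorithm stops in step 1, its output has size $n\le M$. Otherwise the final sample has expected size $\tilde O(Md/\epsilon^2)$, and by Markov's inequality it exceeds twenty times its expected size with probability at most $0.05$. The three failure probabilities add up to less than $0.1$. □

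Apart from computing leverage scores once and scanning them for each sample, the algorithm works only on sampled rows.

## 4 Concluding Remarks

Theorems 2 and 5 determine the price of not knowing μ. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best exponent of $d$ that an efficient construction can guarantee is $3/2$, and accepting any fixed power of μ does not lower it.

Filling the available memory with a sample still works whenever μ happens to be small enough. What is hard is recognizing that it has worked. By theorem 1 and section 3.2, it is NP-hard under randomized reductions to distinguish datasets that have coresets of size $n^{2/3+\delta}$ from datasets that need $n/2$ points.

These are worst-case statements about weighted subsets of the data. We have not determined the factors of order $d^{o(1)}$, and we make no claim that the dependence on $\epsilon$ in theorem 5 is optimal.

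## References

[Barbarino et al., 2025] Barbarino, G., Gillis, N., and Sossa, D. (2025). Computing cone-constrained singular values of matrices. arXiv:2504.04069.

[Bhattiprolu, 2026] Bhattiprolu, V. (2026). Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531.

[Brieden, 2002] Brieden, A. (2002). Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28:201–209.

[Dexter et al., 2024] Dexter, G., Drineas, P., and Khanna, R. (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.

[Kozlov et al., 1980] Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228.

[Munteanu and Omlor, 2024] Munteanu, A. and Omlor, S. (2024). Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. In *ICML*. arXiv:2406.00328.

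[Munteanu et al., 2022] Munteanu, A., Omlor, S., and Peters, C. (2022). $p$-Generalized probit regression and scalable maximum likelihood estimation via sketching and coresets. In *AISTATS*. arXiv:2203.13568.

[Munteanu et al., 2018] Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. (2018). On coresets for logistic regression. In *NeurIPS*. arXiv:1805.08571.

[Peters, 2021] Peters, C. (2021). *Data Reduction for Efficient Probit Regression*. Manuscript, September 16, 2021.

[Sampford, 1953] Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, 24(1):130–132.

[Schulman, 1996] Schulman, L. J. (1996). Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6):1745–1756.

[von Stengel, 1996] von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*, 14(2):220–246.

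[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. (2023). Online Lewis weight sampling. In *SODA*. arXiv:2207.08268.
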